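\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\usepackage[colorlinks]{hyperref}

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\Hel}{\mathrm{Hel}^2}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\Lo}{\mathrm{Lo}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathrm e}
\newcommand{\Cover}{\textnormal{\textsc{Cover}}}
\newcommand{\Clock}{\textnormal{\textsc{Clock}}}
\newcommand{\runin}[1]{\medskip\noindent{\scriptsize$\blacksquare$}~\textbf{#1}}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{\bf The Price of a Local Change in Online Reinforcement Learning}
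\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study episodic reinforcement learning (RL) when individual rewards and transition probabilities change at unknown times and the learner sees only its own trajectories. Existing regret bounds for this setting charge as much for one changed entry as for a new MDP. We show that the price of a changed entry is instead the \emph{coverability} $C$ of the environment, which can stay bounded as the number of states grows. With $S$ states, $A$ actions, horizon $H$, returns in $[0,1]$, and $N$ changed entries over $K$ episodes, a polynomial-time algorithm has dynamic regret $\Ot(\sqrt{CNK}+HS\sqrt{AK})$. It knows neither $C$ nor $N$, and it needs no exploratory data and no minimum size or spacing of the changes. We also prove a lower bound of $\Omega(\min\{K,\sqrt{CNK}+\sqrt{HSAK}\})$, so the cost of the changes is optimal in every parameter up to logarithms. A second algorithm pays for each changed state--action pair in proportion to the probability of reaching it. Under a uniform occupancy bound, it attains the minimax rate for sparse changes at every $K$, with no lower-order term.
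\end{abstract}

\section{Introduction}
\label{sec:introduction}

Large systems tend to change a little at a time. One supplier becomes unreliable, or one group of customers alters its habits, while everything else stays as it was. A single change of this kind can alter the optimal action in every state. Yet almost all of the model is still correct, and one would like to repair it for much less than the cost of learning it again.

Maity, Modak, and Toso~\cite{maity} recently showed that this is possible when the data are supplied from outside. In their discounted model, changes occur at known deployment boundaries, and every state--action pair is sampled with probability at least $v>0$ whatever the learner does. An online learner has no such sampler. It sees a change only by visiting it. It must therefore keep returning to places that it believes to be bad, along routes computed from a model that may itself be out of date. Our question is the following: \emph{What does a local change cost a learner that has to find the change by its own exploration?}

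\medskip
\noindent\textbf{Related Work.}
Regret bounds for nonstationary RL measure change globally, through a variation budget that takes a maximum over state--action pairs~\cite{cheung,mao} or through the number $L$ of stationary periods. With returns scaled to $[0,1]$, Wei and Luo~\cite{wei} state a regret of $\Ot(\sqrt{H^3SALK})$ for unknown $L$. Gerogiannis, Huang, and Veeravalli~\cite{darling} prove a lower bound of $\Omega(\sqrt{HSALK})$ and match it when changes are well separated and the uniform policy reaches every state. These upper bounds are vacuous if just one entry changes every $HSA$ episodes. Local adaptation has been studied empirically, from the elapsed-time bonus of Dyna-Q+~\cite{sutton} to local forgetting in replay buffers~\cite{rahimi}. It has been analyzed for bandits~\cite{besson} and, with external sampling, for MDPs~\cite{maity}. Coverability was introduced for stationary RL by Xie et al.~\cite{xie} and turned into an exploration objective in~\cite{amortila}. The decision--estimation framework~\cite{dec} suggests that regret should involve the product of such a coefficient and an estimation error. It does not by itself give an efficient algorithm, or one that adapts to the number of changes.

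Several of our tools have earlier sources. Histories are selected by intersecting confidence intervals, as in~\cite{gn,maity}. Our restart scheme adapts the randomly scheduled tests of~\cite{auer,wei}. Like the bandit algorithm of Zhang~\cite{mzhang}, it runs challengers on separate rounds and accumulates their evidence against a main learner. Our second algorithm uses the monotone confidence radius of~\cite{mvp} and the total-variance argument of~\cite{azar}, and extends the union bound over visit profiles of~\cite{settling}. The lower bound builds on the construction in~\cite{domingues}. We make three contributions.

\smallskip
\noindent$\bullet$ \textbf{Exploration by deposits.}
Each state--action pair regularly receives a small deposit, which is paid out as an exploration bonus on later visits (Section~\ref{sec:algorithm}). Deposits should be proportional to reachability, but an outdated model can greatly overstate reachability. We resolve this with a convex--concave game. Its solution gives either a good allocation of deposits or a policy that exposes an error in the model.

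\smallskip
\noindent$\bullet$ \textbf{The price of a changed entry.}
We prove that $N$ changed entries cost $\Ot(\sqrt{CNK})$ regret and that this cannot be improved (Theorems~\ref{thm:cover} and~\ref{thm:lower}). The number of states enters only through logarithms and a term that does not depend on $N$.

\smallskip
\noindent$\bullet$ \textbf{Minimax rates for sparse deployments.}
Under an occupancy bound like that of~\cite{maity}, we determine the minimax regret up to logarithms for every number of episodes, without a sampler or known boundaries (Theorem~\ref{thm:clock} and Corollary~\ref{cor:minimax}).

\section{Background and Problem Formulation}
\label{sec:formulation}

Consider an episodic MDP with $S$ states, $A$ actions, horizon $H$, and a fixed initial state $s_1$. A \emph{row} is a triple $x=(h,s,a)$, and there are $d:=HSA$ rows. A visit to $x$ produces a next state $s'\sim P(\cdot\mid x)$ and an independent reward $R\in[0,1/H]$ with mean $r(x)$. The learner can round rewards at random without changing their means, so we take $R\in\{0,1/H\}$. We call $(R,s')$ the \emph{outcome} of the visit. The \emph{entries} of row $x$ are the $S+1$ probabilities $P(s'\mid x)$ and $Hr(x)$. There are $m:=(S+1)d$ entries in all.

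A policy $\pi$ maps each pair $(h,s)$ to an action, and a trajectory visits rows $x_1,\ldots,x_H$. Value functions depend on the step, which we suppress, and vanish at step $H+1$. For a function $g$ of the outcome, $Pg(x)$ denotes its mean at row $x$. We write $\Hel(p,q):=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$. The notation $\Ot$ hides absolute constants and fixed powers of $\log(4dK)$.

\runin{MDPs and Local Changes.}
Episode $k\in\{1,\ldots,K\}$ takes place in an MDP $\mc M_k=(P_k,r_k)$. For $k\ge2$, let $\mc E_k$ be the set of entries, and $\mc C_k$ the set of rows, in which $\mc M_k$ differs from $\mc M_{k-1}$. Put $N:=\sum_k|\mc E_k|$.

\begin{assumption}\textbf{(Oblivious Changes, Online Data)}
\label{ass:data}
The sequence $\mc M_1,\ldots,\mc M_K$ is arbitrary but fixed in advance. The learner knows only $S,A,H,K$. In episode $k$ it chooses a policy $\pi_k$, possibly at random, and observes one trajectory of $\pi_k$ in $\mc M_k$.
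\end{assumption}

\subsection{Policy Values and Coverability}
Let $\E_k^\pi$ and $\mathbb P_k^\pi$ refer to a trajectory of $\pi$ in $\mc M_k$. Define the \emph{reachability} of a row and the \emph{coverability} of the sequence by
\begin{equation}
\mu_k(x):=\max_\pi\mathbb P_k^\pi(x\text{ is visited}),\qquad
C:=\max_k\sum_x\mu_k(x),
\end{equation}
and let $\bar\mu(x):=\max_k\mu_k(x)$. We always have $HA\le C\le d$. The coefficient of~\cite{xie} takes a maximum over steps where we take a sum, so $C$ is at most $H$ times its largest value along the sequence.

Coverability is small when the learner controls only part of the state. Suppose that a state is a pair $(c,\xi)$, where $c$ takes $S_0$ values (a stock level, say) and $\xi$ evolves on its own (market conditions). Then $\mu_k(h,(c,\xi),a)\le\mathbb P_k(\xi_h=\xi)$. Hence $C\le HS_0A$, however many values $\xi$ takes.

Let $J_k(\pi)\in[0,1]$ be the expected return in $\mc M_k$ and $J_k^*:=\max_\pi J_k(\pi)$. The dynamic regret is
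\begin{equation}
\mc R_K:=\E\sum_{k=1}^K\big(J_k^*-J_k(\pi_k)\big).
\end{equation}

\noindent\fbox{\begin{minipage}{\dimexpr\linewidth-2\fboxsep-2\fboxrule\relax}
\begin{problem}
Under Assumption~\ref{ass:data}, determine how the best achievable $\mc R_K$ depends on the number of changed entries. Attain this dependence in polynomial time, with no information about the changes.
\end{problem}
\end{minipage}}

\section{Our Proposed Algorithms}
\label{sec:algorithm}

We first build two base learners, $\Cover(T)$ and $\Clock(T)$. Each runs for at most $T$ episodes, indexed by $t$, and absorbs a certain amount of local change at no extra cost in its regret bound. A restart scheme then extends either learner to any amount of change. Set
\[
\iota:=\log(4mT^3),\qquad \beta:=16\iota,\qquad \ell:=\log(3d).
\]

\runin{Deposits and Bonuses.}
Let $n_{i,t}(x)$ be the number of visits to $x$ in episodes $i,\ldots,t-1$. Before episode $t$, each row receives a \emph{deposit} $f_t(x)\ge0$. Its bonus is
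\begin{equation}
b_t(x):=\sum_{i\le t}\frac{f_i(x)}{1+n_{i,t}(x)}.
\label{eq:bonus}
\end{equation}
To see why this helps, suppose that a row has received $n$ visits and total deposits $F$ since it last changed. Its estimation error is about $1/\sqrt n$ and its bonus is at least about $F/n$. The error exceeds the bonus by at most about $1/F$, \emph{whatever the value of $n$}. Deposits thus restore optimism even if the row is never visited and the change is never detected.

\runin{The Learner $\Cover(T)$.}
Let $\varepsilon:=\sqrt{Hm/T}$. If $\varepsilon>1$, play arbitrarily. Otherwise, perform three steps in each episode $t$.

\emph{Step 1: fit the model.} For an entry of row $x$ and $i\le t$, let $\bar\theta_i$ be its empirical frequency over episodes $i,\ldots,t-1$, and let
\[
I_i:=\Big\{\theta\in[0,1]:\big|\sqrt\theta-\sqrt{\bar\theta_i}\big|\le\sqrt{\iota/n_{i,t}(x)}\Big\},
\]
with $I_i:=[0,1]$ if $n_{i,t}(x)=0$. Take the smallest $i$ for which $I_i\cap\cdots\cap I_t$ is nonempty, and estimate the entry by the midpoint of this intersection. Normalize the transition estimates of each row to sum to one, using the uniform distribution if they all vanish. This gives a model $(\widehat P,\widehat r)$, whose expectations we denote by $\hE^\pi$.

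\emph{Step 2: allocate deposits.} The fitted model mixes data from different times, so its coverability may far exceed $C$. We therefore allow transitions to be penalized. Let $z$ assign a penalty $z(x,s')\in[0,\ell]$ to each transition. Along a trajectory, put $Z_h:=\sum_{i<h}z(x_i,s_{i+1})$ and $Z:=Z_{H+1}$. For a row $x$ at step $h$, define
\[
\mu^z(x):=\max_\pi\hE^\pi\big[\one\{x_h=x\}\,\ee^{-Z_h}\big],\qquad C^z:=\sum_x\mu^z(x)\in[1,d].
\]
For each level $\Delta\in\mc D:=\{2^{-j}:0\le j\le\lceil\log_2T\rceil\}$ and each distribution $p$ over policies, let
\[
\Phi_\Delta(z,p):=\log C^z+\hE^p[Z]/\Delta .
\]
Compute an approximate saddle point $(z_\Delta,p_\Delta)$, meaning that
\begin{equation}
\max_\pi\Phi_\Delta(z_\Delta,\pi)\le\min_z\Phi_\Delta(z,p_\Delta)+1,
\label{eq:saddle}
\end{equation}
and deposit
\begin{equation}
f_t(x):=\frac\varepsilon d+\varepsilon\sum_{\Delta\in\mc D}\frac{\mu^{z_\Delta}(x)}{C^{z_\Delta}}.
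\label{eq:deposit}
\end{equation}

\emph{Step 3: compute the policy.} By backward induction, set $\widehat Q_t:=\min\{1,\widehat r+\widehat P\widehat V_t+b_t\}$ and $\widehat V_t:=\max_a\widehat Q_t$. With probability $1-\varepsilon/2$, play the greedy policy $\widehat\pi_t$. Otherwise, draw $\Delta$ uniformly from $\mc D$ and play a policy drawn from $p_\Delta$.

\runin{The Learner $\Clock(T)$.}
This learner makes its deposits on a fixed schedule and estimates Bellman backups directly. It takes a distribution $w$ on the rows with $w(x)\ge1/(2d)$; the uniform distribution is the default. Let $\varepsilon:=\sqrt{d/T}$, and again play arbitrarily if $\varepsilon>1$.

Row $x$ has \emph{ticks} at episodes $1,1+\delta_x,1+2\delta_x,\ldots$, where $\delta_x:=\lceil1/(\varepsilon w(x))\rceil$. For a tick $i\le t$, let $\bar n_{i,t}(x)$ be $n_{i,t}(x)$ rounded down to a power of two, with zero left unchanged. The \emph{batch} of tick $i$ consists of the first $\bar n_{i,t}(x)$ outcomes observed at $x$ from episode $i$ on. The bonus is
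\begin{equation}
b_t(x):=\sum_{\text{ticks }i\le t}\frac{12\beta}{1+\bar n_{i,t}(x)}.
\label{eq:clockbonus}
\end{equation}
For a $[0,1]$-valued function $g$ of the outcome, let $\widehat P_ig$ and $\widehat\sigma_i(g)$ be its mean and standard deviation under the empirical law of this batch. With $n=\bar n_{i,t}(x)$, put
\[
\rad_i(g):=\max\big\{\widehat\sigma_i(g)\sqrt{\beta/n},\ \beta/n\big\},\qquad
\Up_i(g):=\widehat P_ig+\rad_i(g),\qquad \Lo_i(g):=\widehat P_ig-\rad_i(g).
\]
For an empty batch, put $\Up_i:=1$ and $\Lo_i:=0$. With $i$ and $j$ ranging over the ticks of $x$ up to $t$, define
\begin{equation}
\Psi_{t,x}(g):=\max_i\,\min\Big\{\Lo_i(g),\ \min_{j\ge i}\Up_j(g)\Big\}.
\label{eq:psi}
\end{equation}
For $x$ at step $h$, let $\widehat Q_t(x)$ be $\Psi_{t,x}(R+\widehat V_t(s'))+b_t(x)$ clipped to $[0,(H-h+1)/H]$, and let $\widehat V_t:=\max_a\widehat Q_t$. Play the greedy policy $\widehat\pi_t$, breaking ties by a fixed rule.

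\runin{Adaptive Restarts.}
Algorithm~\ref{alg:restart} takes a base learner $\mathsf B$ and a number $a\ge1$. Let
\[
\Lambda:=\lfloor\log_2(4K)\rfloor+2,\qquad\alpha:=6\Lambda\sqrt{a\log(4K)}.
\]
A \emph{block} of \emph{scale} $j$ is an interval $B=\{l2^j+1,\ldots,(l+1)2^j\}\subseteq\{1,\ldots,T\}$, and its threshold is $\rho_B:=\alpha\sqrt{|B|}$. We take $a=c_0Hm\log^{c_0}(4dK)$ for $\Cover$ and $a=c_0d\log^{c_0}(4dK)$ for $\Clock$, where $c_0$ is a sufficiently large absolute constant.

\begin{algorithm}[t]
\caption{Adaptive Restarts}
\label{alg:restart}
\begin{algorithmic}[1]
\For{epochs $i=1,2,\ldots$, until $K$ episodes have been played}
\State Set $T=T_i:=\lceil4K/i\rceil$ and start a fresh \emph{main copy} of $\mathsf B(T)$.
\State Select each block $B$ independently with probability $q_B:=\sqrt{|B|/T}$.
\For{$t=1,\ldots,T$}
\State For each selected block $B$ starting at $t$, activate a \emph{probe}: a fresh copy of $\mathsf B(|B|)$ with score $0$.
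\State Draw a label uniformly from $\{\star,0,\ldots,\Lambda-2\}$. Below, $Y$ is the return of this episode.
\If{the label is $\star$}
\State The main copy plays and learns. Subtract $\Lambda Y$ from the score of every active probe.
\ElsIf{the label is the scale of an active probe}
\State That probe plays and learns. Add $\Lambda Y$ to its score.
\Else
\State Draw a policy as the main copy would, play it, and discard the data.
\EndIf
\State Deactivate every probe whose score is below $-2\rho_B$.
\State Deactivate every remaining probe whose block ends at $t$; it raises a \emph{flag} if its score exceeds $2\rho_B$.
\State End the epoch if it has produced at least $\Lambda$ flags.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Main Results}
\label{sec:results}

Theorem~\ref{thm:cover} bounds the price of a changed entry by the coverability. Theorem~\ref{thm:clock} bounds the price of a changed row by its reachability. Theorem~\ref{thm:lower} gives the lower bound, and Corollary~\ref{cor:minimax} records the resulting minimax rates.

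\begin{theorem}\textbf{(The price of a changed entry)}
\label{thm:cover}
Under Assumption~\ref{ass:data}, Algorithm~\ref{alg:restart} with base learner $\Cover$ uses a number of operations polynomial in $S,A,H,K$ and satisfies
\begin{equation}
\mc R_K=\Ot\Bigg(\sqrt{K\Big(Hm+\sum_{k=2}^K\min\{Hm,\ C|\mc E_k|\}\Big)}\Bigg).
\end{equation}
In particular, $\mc R_K=\Ot(\sqrt{CNK}+HS\sqrt{AK})$.
\end{theorem}

\noindent\textbf{Discussion of Theorem~\ref{thm:cover}.}
Once $CN\ge Hm$, the regret per episode is $\Ot(\sqrt{CN/K})$. If a few entries change every $\tau$ episodes, this is $\Ot(\sqrt{C/\tau})$, whereas a bound in terms of the number of stationary periods gives at best $\sqrt{d/\tau}$. For $C\ll\tau\ll d$, the learner therefore stays near-optimal on average although no stationary period is long enough to visit every row. The reachabilities $\mu_k$ are unknown, and they may be concentrated on different rows in different episodes.

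\begin{theorem}\textbf{(The price of a changed row)}
\label{thm:clock}
Under Assumption~\ref{ass:data}, Algorithm~\ref{alg:restart} with base learner $\Clock$ uses a number of operations polynomial in $S,A,H,K$ and satisfies
\begin{equation}
\mc R_K=\Ot\Bigg(\sqrt{K\Big(d+\sum_{k=2}^K\min\Big\{d,\ \sum_{x\in\mc C_k}\frac{\bar\mu(x)}{w(x)}\Big\}\Big)}\Bigg).
\end{equation}
For uniform $w$, this is $\Ot(\sqrt{HSAL_{\rm eff}K})$, where $L_{\rm eff}:=1+\sum_k\min\{1,\sum_{x\in\mc C_k}\bar\mu(x)\}$.
\end{theorem}

\noindent\textbf{Discussion of Theorem~\ref{thm:clock}.}
A row counts once even if all of its entries change. Since $L_{\rm eff}\le L$, the theorem gives the optimal rate $\Ot(\sqrt{HSALK})$ for a fixed initial state, without the separation and reachability assumptions of~\cite{darling}. It improves on that rate when the changed rows have small total reachability. If $\bar\mu$ is known, we may take $w$ to be the average of the uniform distribution and $\bar\mu/\sum_x\bar\mu(x)$. Each changed row then costs at most $2\sum_x\bar\mu(x)$.

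\medskip
Let $\mathfrak M(\kappa,n,\tau)$ be the class of sequences that have coverability at most $\kappa$, are constant over consecutive deployments of $\tau$ episodes, and change in at most $n$ entries at each boundary. Let $\mathfrak M_{\rm occ}(\kappa,n,\tau)$ be the subclass in which every row that changes also satisfies the occupancy bound $\bar\mu(x)\le2\kappa/d$.

\begin{theorem}\textbf{(Lower bound)}
\label{thm:lower}
Let $S\ge3$, $A\ge2$, $H\ge4\log_2S+10$, $3HA\le\kappa\le d$, $n\ge4$, and $\tau\ge1$. For every learner, even one that knows $\kappa,n,\tau$, some sequence in $\mathfrak M_{\rm occ}(\kappa,n,\tau)$ has
\begin{equation}
\frac{\mc R_K}{K}\ge c\min\Bigg\{1,\sqrt{\frac dK+\frac{\min\{d,\kappa n\}}{\tau}}\Bigg\},
\label{eq:lower}
\end{equation}
where $c>0$ is an absolute constant.
\end{theorem}

The choice $n=4$ and $\tau=\lceil4K/N\rceil$ gives $\mc R_K=\Omega(\min\{K,\sqrt{(d+\kappa N)K}\})$ with at most $N$ changed entries. Since there are at most $K/\tau$ boundaries, the three theorems also give the following.

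\begin{corollary}\textbf{(Minimax tracking)}
\label{cor:minimax}
Under the conditions of Theorem~\ref{thm:lower}, the following hold up to logarithmic factors.
\begin{itemize}
\item[(i)] If $\kappa n\le d$ and $K\ge\tau Hm/(\kappa n)$, the minimax value of $\mc R_K/K$ over $\mathfrak M(\kappa,n,\tau)$ is $\min\{1,\sqrt{\kappa n/\tau}\}$.
\item[(ii)] For every $K$, its minimax value over $\mathfrak M_{\rm occ}(\kappa,n,\tau)$ is the right-hand side of~\eqref{eq:lower}.
\end{itemize}
Both rates are attained without knowledge of $\kappa$, $n$, or $\tau$.
\end{corollary}

\noindent\textbf{Discussion of Corollary~\ref{cor:minimax}.}
When $n=\epsilon d$ entries change per deployment and $\kappa\epsilon\le1$, the tracking term is $\sqrt{\kappa\epsilon d/\tau}$. The reward term in~\cite{maity} has the form $\sqrt{\kappa\epsilon/(v\tau)}$, and the most favorable sampler has $v=1/d$. Their model is discounted and ours is episodic, but in this sense the learner's own exploration is as good as a uniform sampler. One gap remains. Without the occupancy bound, Theorem~\ref{thm:cover} charges $Hm$ for the initial model and for a complete change, whereas the lower bound charges $d$.

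\section{Proof of Main Results}
\label{sec:proofs}

Lemmas~\ref{lem:bonus} and~\ref{lem:traj} collect general tools. Lemmas~\ref{lem:fit}--\ref{lem:cover} analyze $\Cover$, and Lemmas~\ref{lem:reference}--\ref{lem:clock} analyze $\Clock$. In these lemmas, $\mc M_1,\ldots,\mc M_T$ is the fixed sequence faced by the base learner, $T\le4K$, and $x_{t,h}$ is the row visited at step $h$ of episode $t$. We assume $\varepsilon\le1$, since the claimed regret bounds otherwise exceed $T$. Lemma~\ref{lem:restart} analyzes the restarts, and the theorems are proved last.

\subsection{Bonuses and Trajectories}

\begin{lemma}\textbf{(Cost of the deposits)}
\label{lem:bonus}
The bonus~\eqref{eq:bonus} satisfies $b_t(x)\ge\sum_{j=i}^tf_j(x)/(1+n_{i,t}(x))$ for every $i\le t$, and
\[
\sum_{t,h}b_t(x_{t,h})\le(1+\log T)\sum_{t,x}f_t(x).
\]
\end{lemma}
\begin{proof}
The first claim holds because $n_{j,t}\le n_{i,t}$ for $j\ge i$. For the second, the deposit $f_i(x)$ contributes $f_i(x)/j$ at the $j$th visit to $x$ from episode $i$ on.
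\end{proof}

The next lemma is standard. Part (a) rests on the subadditivity of the Hellinger distance (see~\cite{fhqr}), and part (b) is a form of the total-variance argument~\cite{azar}. We include short proofs.

\begin{lemma}\textbf{(Trajectory inequalities)}
\label{lem:traj}
(a) For two kernels $P,\widehat P$, a policy $\pi$, and a $[0,1]$-valued function $G$ of the state--action trajectory,
\[
\hE^\pi G\le2\,\E^\pi G+8\,\E^\pi\sum_h\Hel\big(P(\cdot\mid x_h),\widehat P(\cdot\mid x_h)\big).
\]
(b) If $X_1,\ldots,X_{H+1}\in[0,1]$ are adapted to a filtration $(\mc F_h)$, then
\[
\E\sum_{h\le H}\Var(X_{h+1}\mid\mc F_h)\le\E X_{H+1}^2+2\,\E\sum_{h\le H}\big(X_h-\E[X_{h+1}\mid\mc F_h]\big)_+.
\]
\end{lemma}
\begin{proof}
(a) Consider a row at which the squared Hellinger distance is $\eta$. Under $P$, the ratio $\lambda=\sqrt{\widehat P(s'\mid x)/P(s'\mid x)}$ satisfies $\E(1-\lambda)=\eta/2$ and $\E(1-\lambda)^2\le\eta$. Let $\varphi(y):=(2-y)_+^2$. For $0\le y\le2$,
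\[
\E\varphi(y\lambda)\le\E\big(2-y+y(1-\lambda)\big)^2\le\varphi(y)+2y\eta\le\varphi(y)+4\eta .
\]
The final bound also holds for $y>2$, because $\varphi$ is nonincreasing. Apply it step by step to the product $Y$ of the ratios along the trajectory. This gives $\E^\pi\varphi(Y)\le1+4\,\E^\pi\sum_h\eta(x_h)$. Let $\mathbb P,\widehat{\mathbb P}$ be the two trajectory laws. By convexity, $\E^\pi\varphi(Y)\ge1+2(1-\E^\pi Y)=1+\Hel(\mathbb P,\widehat{\mathbb P})$. The claim now follows from the pointwise bound $\widehat{\mathbb P}\le2\mathbb P+2(\widehat{\mathbb P}^{1/2}-\mathbb P^{1/2})^2$.

(b) The $h$th variance equals $\E[X_{h+1}^2\mid\mc F_h]-X_h^2$ plus $X_h^2-\E[X_{h+1}\mid\mc F_h]^2$. The first part telescopes in expectation, and the second is at most $2(X_h-\E[X_{h+1}\mid\mc F_h])_+$.
\end{proof}

\subsection{From Changed Entries to Regret}

For an entry $e$, let $i_t(e)$ be the last episode up to $t$ in which $e$ changed, or $1$ if there is none. Define
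\[
\psi_t(x):=32\iota\sum_{e\in x}\frac1{1+n_{i_t(e),t}(x)}.
\]
This quantity is used only in the analysis, and it is determined before episode $t$. Suppose that the sequence has $N$ changed entries. Summing a harmonic series over each of the $m+N$ periods in which an entry is constant gives
\begin{equation}
\sum_{t,h}\psi_t(x_{t,h})\le32\iota(m+N)(1+\log T).
\label{eq:psisum}
\end{equation}

\begin{lemma}\textbf{(Error of the fitted model)}
\label{lem:fit}
There is an event $\mc G_t$, determined before episode $t$ and of probability at least $1-1/T$, on which every row $x$ and every $[0,1]$-valued $V$ satisfy
\[
\Hel\big(P_t(\cdot\mid x),\widehat P(\cdot\mid x)\big)\le\psi_t(x),\qquad
\big|(\widehat r+\widehat PV)(x)-(r_t+P_tV)(x)\big|\le2\sqrt{\psi_t(x)}.
\]
\end{lemma}
\begin{proof}
Let $\mc G_t$ be the event that, for every entry $e$, the true value $\theta$ lies in all $I_i$ with $i\ge i_t(e)$. While $e$ is constant, its successive observations from episode $i$ on are i.i.d.\ Bernoulli. Chernoff's bound and the inequality $\mathrm{kl}(p,q)\ge(\sqrt p-\sqrt q)^2$ give failure probability at most $2\ee^{-\iota}$ for each entry, starting episode, and sample size. Hence $\mathbb P(\mc G_t^c)\le2mT^2\ee^{-\iota}\le1/T$.

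On $\mc G_t$, the selected index is at most $i_t(e)$, so $\theta$ and its estimate $\widehat\theta$ both lie in $I_{i_t(e)}$. Thus $(\widehat\theta^{1/2}-\theta^{1/2})^2\le8\iota/(1+n_{i_t(e),t}(x))$, and these terms sum to at most $\psi_t(x)/4$ over the row. Normalizing a vector at most doubles its Euclidean distance to a given unit vector. Applied to the vector of square roots, this proves the first claim. Total variation is at most $\sqrt{\Hel}$, and $|\widehat\theta-\theta|\le2|\widehat\theta^{1/2}-\theta^{1/2}|$ for the reward entry. This proves the second.
\end{proof}

The next lemma is the key step. It says that either the penalized model has coverability $\mc O(C)$, or $p_\Delta$ collects data at rows where the fitted model is uncertain.

\begin{lemma}\textbf{(Reachability from an outdated model)}
\label{lem:game}
A pair satisfying~\eqref{eq:saddle} can be computed in polynomial time. Under the penalty $z_\Delta$, every policy has $\hE^\pi[Z]\le\ell\Delta$. Moreover, on $\mc G_t$,
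\[
90\,\ell H\,\E_t^{p_\Delta}\sum_h\psi_t(x_h)\le\Delta
\quad\Longrightarrow\quad C^{z_\Delta}\le23\,C.
\]
\end{lemma}
\begin{proof}
The function $\log C^z$ is a maximum, over the choice of one policy per row, of log-sum-exp functions of $z$. Hence $\Phi_\Delta$ is convex in $z$ and affine in $p$. Dynamic programming gives a best response $\pi$ to any $z$, and also a subgradient in $z$, whose norm is at most $2H/\Delta$. The domain of $z$ has diameter at most $\ell\sqrt m$. Run projected subgradient descent against best responses for $j$ rounds. Its average regret is $\mc O(\ell H\sqrt{m/j}/\Delta)$~\cite{zinkevich}. For some $j=\mc O(m\ell^2H^2/\Delta^2)$, the average iterate and the uniform mixture of the responses therefore satisfy~\eqref{eq:saddle}.

Taking $z=0$ in~\eqref{eq:saddle} and using $C^{z_\Delta}\ge1$ gives $\hE^\pi[Z]/\Delta\le\log d+1\le\ell$.

For the last claim, we test~\eqref{eq:saddle} with a penalty that removes the excess of $\widehat P$ over $P_t$. Where $\widehat P(s'\mid x)>0$, let $y:=\log(\widehat P(s'\mid x)/P_t(s'\mid x))\in(-\infty,\infty]$ and
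\[
z'(x,s'):=\min\{\ell,(y-1/H)_+\}.
\]
Elsewhere let $z':=0$. A transition with $z'<\ell$ satisfies $\widehat P\ee^{-z'}\le\ee^{1/H}P_t$. A path through any other transition is discounted by at least the factor $\ee^{-\ell}$. Therefore $\mu^{z'}(x)\le\ee\,\mu_t(x)+\ee^{-\ell}$, and $C^{z'}\le\ee C+1/3$.

If $z'>0$, then $y>1/H$. In that case $z'\le\ell H\min\{y,1\}^2$ and $1-\ee^{-y/2}\ge\min\{y,1\}/3$, so $\widehat Pz'\le9\ell H(\widehat P^{1/2}-P_t^{1/2})^2$. By Lemma~\ref{lem:fit}, the mean penalty at row $x$ under $\widehat P$ is at most $\min\{\ell,9\ell H\psi_t(x)\}$. Writing $Z'$ for the total penalty under $z'$, Lemma~\ref{lem:traj}(a) gives
\[
\hE^{p_\Delta}[Z']\le9\ell H\,\hE^{p_\Delta}\min\Big\{1,\sum_h\psi_t(x_h)\Big\}\le90\,\ell H\,\E_t^{p_\Delta}\sum_h\psi_t(x_h)\le\Delta.
\]
By~\eqref{eq:saddle}, $C^{z_\Delta}\le\ee^2(\ee C+1/3)\le23C$.
\end{proof}

\begin{lemma}\textbf{(Regret of $\Cover$)}
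\label{lem:cover}
If the sequence has coverability at most $C$ and $N$ changed entries, with $CN\le Hm$, then $\Cover(T)$ has regret $\Ot(\sqrt{HmT})$.
\end{lemma}
\begin{proof}
Since $C\ge H$, we have $N\le m$, so the sum~\eqref{eq:psisum} is $\Ot(m)$. The events $\mc G_t^c$ and the episodes that use some $p_\Delta$ cost at most $1+\varepsilon T$ in total. On $\mc G_t$, we split the loss of $\widehat\pi_t$ at $\widehat V_t(s_1)$.

\emph{Overestimation.} Telescoping along $\widehat\pi_t$ and using Lemma~\ref{lem:fit},
\[
\widehat V_t(s_1)-J_t(\widehat\pi_t)\le\E_t^{\widehat\pi_t}\sum_h\big(b_t+2\sqrt{\psi_t}\big)(x_h)
\le\varepsilon+\E_t^{\widehat\pi_t}\sum_h\Big(b_t+\frac{H\psi_t}\varepsilon\Big)(x_h).
\]
The policy $\widehat\pi_t$ is played with probability at least $1/2$, and the deposits total $\varepsilon(1+|\mc D|)$ per episode. By Lemma~\ref{lem:bonus} and~\eqref{eq:psisum}, the expected sum over $t$ is $\Ot(\varepsilon T+Hm/\varepsilon)$.

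\emph{Underestimation.} For an entry $e$ of row $x$, let $F_t(e):=\sum_{j=i_t(e)}^tf_j(x)$, and put $u_t(x):=32\iota\sum_{e\in x}1/F_t(e)$. Lemma~\ref{lem:bonus} gives $\psi_t\le b_tu_t$, and hence $2\sqrt{\psi_t}-b_t\le u_t$. Let $V_t^*$ be the optimal value function of $\mc M_t$, let $\pi^*$ be a greedy policy for it, and set $D:=(V_t^*-\widehat V_t)_+$. At the row $x$ chosen by $\pi^*$ in state $s$, either $\widehat Q_t(x)=1$ and $D(s)=0$, or Lemma~\ref{lem:fit} applies with $V=V_t^*$. In both cases,
\[
D(s)\le\min\{1,\ u_t(x)+\widehat PD(x)\}.
\]
Unroll this inequality until the running sum of $u_t$ first reaches $1$, and use $D\le1$ at that step. This yields
\begin{equation}
J_t^*-\widehat V_t(s_1)\le2\,\hE^{\pi^*}\min\Big\{1,\sum_hu_t(x_h)\Big\}.
\label{eq:deficit}
\end{equation}
Write $u_t=u_t^0+u_t^1$, where $u_t^0$ collects the entries that have not yet changed. These have $F_t(e)\ge\varepsilon t/d$, so $u_t^0\le32\iota m/(\varepsilon t)$.

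To handle $u_t^1$, let $\xi_t:=90\ell H\sum_{\Delta\in\mc D}\E_t^{p_\Delta}\sum_h\psi_t(x_h)$, and suppose first that $\xi_t\le1$. Let $\Delta$ be the smallest level with $\Delta\ge\xi_t$, so that $\Delta\le2\xi_t+1/T$. Any $G\in[0,1]$ satisfies $G\le Z+G\ee^{-Z}$. Lemma~\ref{lem:game} and~\eqref{eq:deposit} therefore give
\begin{equation}
\hE^{\pi^*}\min\Big\{1,\sum_hu_t^1(x_h)\Big\}
\le\ell\Delta+\sum_x\mu^{z_\Delta}(x)u_t^1(x)
\le\ell\Big(2\xi_t+\frac1T\Big)+\frac{23C}\varepsilon\sum_xf_t(x)u_t^1(x).
\label{eq:exposure}
\end{equation}
The final bound is trivially true when $\xi_t>1$.

Each $p_\Delta$ is used with probability $\varepsilon/(2|\mc D|)$, so~\eqref{eq:psisum} gives $\E\sum_t\xi_t=\Ot(Hm/\varepsilon)$. Over a period in which an entry $e$ of row $x$ is constant, $F_t(e)$ grows from at least $\varepsilon/d$ to at most $\varepsilon T(1+|\mc D|)$. The sum of $f_t(x)/F_t(e)$ over that period is thus at most $1+\log(dT(1+|\mc D|))$. Only $N$ such periods contribute to $u^1_t$, so $\sum_{t,x}f_t(x)u_t^1(x)=\Ot(N)$.

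Summing~\eqref{eq:deficit} and~\eqref{eq:exposure} over $t$, the total regret is $\Ot(\varepsilon T+(Hm+CN)/\varepsilon)=\Ot(\sqrt{HmT})$.
\end{proof}

\subsection{From Changed Rows to Regret}

We now analyze $\Clock(T)$. Let $N_x$ be the number of changes of row $x$, and assume throughout this subsection that
\begin{equation}
\sum_xN_x\,\bar\mu(x)/w(x)\le d.
\label{eq:budget}
\end{equation}
The total number of ticks is $M\le d+\varepsilon T\le2\sqrt{dT}$. Rounding the counts at most doubles the bonus, so Lemma~\ref{lem:bonus} gives
\begin{equation}
\sum_{t,h}b_t(x_{t,h})=\Ot(\sqrt{dT}).
\label{eq:paid}
\end{equation}

Call a tick $i\le t$ of row $x$ \emph{clean at $t$} if the row is the same in $\mc M_i,\ldots,\mc M_t$. Let $F_t(x)$ be the number of such ticks. We compare $\widehat V_t$ with a reference value $U_t$, defined by backward induction. With $g_t:=R+U_t(s')$, put
\[
u_t(x):=\begin{cases}\Var_{P_t(x)}(g_t)/(4F_t(x)),&F_t(x)\ge1,\\ 1,&F_t(x)=0,\end{cases}
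\qquad U_t(s):=\max_a\big(P_tg_t-u_t\big)_+(h,s,a).
\]
Then $0\le U_t\le(H-h+1)/H$ at step $h$. Because the ticks are fixed in advance, $U_t$ is \emph{deterministic}.

\begin{lemma}\textbf{(A deterministic lower bound on the estimates)}
\label{lem:reference}
(a) We have $J_t^*-U_t(s_1)\le\omega_t:=\max_\pi\E_t^\pi\sum_hu_t(x_h)$, and $\sum_t\omega_t=\Ot(\sqrt{dT})$.

(b) There is an event $\mc G_t$, determined before episode $t$ and of probability at least $1-1/T$, on which $\widehat V_t\ge U_t$ and the following holds at every row with $F_t(x)\ge1$. If $i$ is any clean tick and $i_*$ is the earliest one, then
\begin{equation}
\Lo_i(g_t)\le P_tg_t\le\Up_i(g_t),\qquad\Up_{i_*}(g_t)-\Lo_{i_*}(g_t)\le u_t+b_t.
\label{eq:sandwich}
\end{equation}
\end{lemma}
\begin{proof}
(a) Every row $x=(h,s,a)$ satisfies $P_tg_t(x)-U_t(s)\le u_t(x)$. Telescoping along an optimal policy gives the first claim.

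Next, fix a policy $\pi$ and write $\omega^\pi:=\E_t^\pi\sum_hu_t(x_h)$. Lemma~\ref{lem:traj}(b) with $X_h=1-\sum_{i<h}R_i-U_t(s_h)$ gives $\E_t^\pi\sum_h\Var_{P_t(x_h)}(g_t)\le1+2\omega^\pi$. We have $\delta_x\le2/(\varepsilon w(x))\le4d/\varepsilon$. A row that has not yet changed therefore has $1/(4F_t(x))\le\eta_t:=\min\{1/4,d/(\varepsilon t)\}$. Hence
\[
\omega^\pi\le\eta_t(1+2\omega^\pi)+\sum_{x\text{ changed by }t}\bar\mu(x)u_t(x),
\qquad\text{so}\qquad
\omega_t\le2\eta_t+2\sum_{x\text{ changed by }t}\bar\mu(x)u_t(x).
\]
While row $x$ is constant, $F_t(x)$ takes each value for at most $\delta_x$ episodes. Thus $u_t(x)$ sums to at most $\delta_x(2+\log T)$ over such a period. By~\eqref{eq:budget}, $\sum_t\omega_t=\Ot(d/\varepsilon)$.

(b) Fix a function $g$ with values in $[0,1]$ and standard deviation $\sigma$, and take $n$ i.i.d.\ outcomes. By Bernstein's inequality, $|\widehat Pg-Pg|\le\sigma\sqrt{2\iota/n}+\iota/n$ with probability at least $1-2\ee^{-\iota}$. For $n\ge2$, Theorem~10 of~\cite{maurer} states that the square root of the unbiased sample variance is within $\sqrt{2\iota/(n-1)}$ of $\sigma$ with probability at least $1-2\ee^{-\iota}$. This implies $|\widehat\sigma-\sigma|\le3\sqrt{\iota/n}$, which is trivial for $n=1$. Together, these bounds give
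\[
|\widehat Pg-Pg|\le\rad(g)\le\sigma\sqrt{\beta/n}+\beta/n.
\]
Let $\mc G_t$ be the event that this holds with $g=g_t$ for all nonempty clean batches. A union bound over rows, ticks, and sizes gives $\mathbb P(\mc G_t^c)\le4dT^2\ee^{-\iota}\le1/T$.

The first part of~\eqref{eq:sandwich} follows. For the second, let $F=F_t(x)$ and $n=\bar n_{i_*,t}(x)$. By~\eqref{eq:clockbonus}, $b_t\ge12\beta F/(1+n)$. This settles the case $n=0$. For $n\ge1$, the width is at most
\[
2\sigma\sqrt{\beta/n}+2\beta/n\le\sigma^2/(4F)+6\beta F/n\le u_t+b_t.
\]

As in~\cite{mvp}, the maps $\Up_i$ and $\Lo_i$ are nondecreasing on $[0,1]$-valued functions. Indeed, $\rad_i$ is constant where $\widehat\sigma_i\le\sqrt{\beta/n}$. Elsewhere, its derivative in the coordinate $g(o)$ is $\widehat P_i(o)(g(o)-\widehat P_ig)\sqrt{\beta/n}/\widehat\sigma_i$, which has absolute value at most $\widehat P_i(o)$. Hence $\Psi_{t,x}$ is nondecreasing as well.

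Suppose that $\widehat V_t\ge U_t$ at step $h+1$, and let $x$ be a row at step $h$. If $F_t(x)\ge1$, taking $i=i_*$ in~\eqref{eq:psi} gives
\[
\Psi_{t,x}(R+\widehat V_t)+b_t\ge\Psi_{t,x}(g_t)+b_t\ge P_tg_t-u_t .
\]
After clipping, $\widehat Q_t(x)\ge(P_tg_t-u_t)_+(x)$. The right-hand side is zero if $F_t(x)=0$. So $\widehat V_t\ge U_t$ at step $h$, which completes the induction.
\end{proof}

It remains to control the error in the data-dependent direction $W_t:=(\widehat V_t-U_t)_+$. A bound that is uniform over all directions would cost a factor of $S$. Instead, we use the fact that the learner's adaptivity has a short description. For a row $x$, define
\[
\overline W:=W_t(s')-P_tW_t(x),\qquad v_t(x):=P_t\overline W^2,\qquad\phi:=\overline W+\overline W^2/20.
\]
For a clean tick $i$ with a nonempty batch, let $X_{i,t}(x):=(\widehat P_i\phi-v_t(x)/4)_+$. Let $X_t(x)$ be the largest of these, or zero if there is none.

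\begin{lemma}\textbf{(Accumulated overfitting)}
\label{lem:overfit}
$\E\sum_{t,h}X_t(x_{t,h})=\Ot(\sqrt{dT})$.
\end{lemma}
\begin{proof}
Give each row an independent \emph{tape} of i.i.d.\ uniform variables. Generate the outcome of the $j$th visit to the row from the $j$th variable, using the quantile map of the current outcome law.

\emph{The log.} The \emph{log} $\Pi$ of a run is a list of records $(\text{type},x,t,n_{1,t}(x))$. There is one record for each episode $t$ at which (1) row $x$ has a tick, (2) some batch of $x$ is larger than it was at $t-1$, or (3) row $x$ is visited for the first time since one of its changes. The first two types give at most $M(2+\log_2T)$ records. By Cauchy--Schwarz and~\eqref{eq:budget}, the expected number of the third type is at most
\[
\sum_x\min\{N_x,\bar\mu(x)T\}\le\sum_x\sqrt{N_x\bar\mu(x)T}\le\sqrt{dT}.
\]
Thus $\E|\Pi|=\Ot(\sqrt{dT})$. A record takes at most $3dT^2$ values, so $\sum_\Pi(6dT^2)^{-|\Pi|}\le1$.

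The log determines all bonuses, the tape positions in every batch at every episode, and the law with which each position is read. For each log $\Pi$ that can occur, we can therefore compute all the quantities $\widehat V_t$ and $X_{i,t}$ from arbitrary tapes as $\Pi$ prescribes. They agree with the true quantities when $\Pi$ is the realized log. For fixed $\Pi$, the function $W_t$ at step $h+1$ depends only on the tapes of rows at steps after $h$.

\emph{A fixed log.} Fix $\Pi$ and a row at step $h$, and condition on the tapes at later steps. A clean batch of size $n$ then consists of i.i.d.\ outcomes with law $P_t$, and $\phi$ is a fixed function. We have $P_t\phi=v_t/20$ and $P_t\phi^2\le4v_t$. Since $\ee^y\le1+y+y^2$ for $|y|\le1$, it follows that $P_t\ee^{\phi/20}\le\ee^{v_t/80}$. Hence the conditional mean of $\exp(nX_{i,t}/20)$ is at most $2$.

Assign a batch of row $x$ with positions $c+1,\ldots,c+n$ to the \emph{cell} $(x,n,\lfloor c/n\rfloor)$. For a cell, let $Y$ be the maximum of $nX_{i,t}(x)$ over the pairs $(i,t)$ whose batch is clean and assigned to it, or zero if there is none. There are at most $T^2$ such pairs, so the conditional mean of $\ee^{Y/20}$ is at most $2T^2$.

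Group the cells into $\mc O(\log 2T)$ classes according to $n$ and the parity of $\lfloor c/n\rfloor$. Cells in one class use disjoint tape positions. Each tick produces at most one batch of size $n$, so a class has at most $M$ nonempty cells. Integrating out the tapes at steps $1,2,\ldots,H$ in this order gives $\E\exp(\sum_{\rm class}Y/20)\le(2T^2)^M$.

\emph{The realized log.} Multiply the last bound by $(6dT^2)^{-|\Pi|}$, sum over $\Pi$, and keep only the term of the realized log. Jensen's inequality then gives
\[
\frac1{20}\,\E\sum_{\rm class}Y\le\E|\Pi|\log(6dT^2)+M\log(2T^2)=\Ot(\sqrt{dT}).
\]
A batch with positions $c+1,\ldots,c+n$ is in use only while $c+n\le n_{1,t}(x)<c+2n$. So the batches of one cell are in use during at most $2n$ visits. Therefore $\sum_{t,h}X_t(x_{t,h})\le2\sum_{\rm cells}Y$, and summing over the classes proves the lemma.
\end{proof}

\begin{lemma}\textbf{(Regret of $\Clock$)}
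\label{lem:clock}
Under~\eqref{eq:budget}, $\Clock(T)$ has regret $\Ot(\sqrt{dT})$.
\end{lemma}
\begin{proof}
Work on the event $\mc G_t$ of Lemma~\ref{lem:reference}, where $R+\widehat V_t=g_t+W_t$. Let $\zeta_t:=(\widehat Q_t-P_t(g_t+W_t))_+$. We claim that
\begin{equation}
\zeta_t\le u_t+3b_t+v_t/4+X_t.
\label{eq:residual}
\end{equation}
This is trivial at a row with $F_t(x)=0$. At any other row, treat the ticks $i<i_*$ and $i\ge i_*$ in~\eqref{eq:psi} separately to get $\Psi_{t,x}\le\max\{\Up_{i_*},\max_{i\ge i_*}\Lo_i\}$. The standard deviation is a seminorm, so a clean batch of size $n\ge1$ satisfies
\[
|\rad_i(g_t+W_t)-\rad_i(g_t)|\le\sqrt{\widehat P_i\overline W^2\,\beta/n}\le\widehat P_i\overline W^2/20+5\beta/n\le\widehat P_i\overline W^2/20+b_t.
\]
Replacing $g_t$ by $g_t+W_t$ thus raises $\Up_i$ and $\Lo_i$ by at most
\[
P_tW_t+\widehat P_i\phi+b_t\le P_tW_t+v_t/4+X_t+b_t .
\]
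For an empty batch it does not change them. Together with~\eqref{eq:sandwich} and the bonus in $\widehat Q_t$, this proves~\eqref{eq:residual}.

Along the greedy policy, $W_t(s_h)-P_tW_t(x_h)\le\zeta_t(x_h)+u_t(x_h)$. Lemma~\ref{lem:traj}(b), applied to the process $W_t(s_h)$, gives $\E_t^{\widehat\pi_t}\sum_hv_t(x_h)\le2\,\E_t^{\widehat\pi_t}\sum_h(\zeta_t+u_t)(x_h)$. Insert this into~\eqref{eq:residual} and rearrange:
\[
\widehat V_t(s_1)-J_t(\widehat\pi_t)\le\E_t^{\widehat\pi_t}\sum_h\zeta_t(x_h)\le3\omega_t+\E_t^{\widehat\pi_t}\sum_h(6b_t+2X_t)(x_h).
\]
Also, $J_t^*-\widehat V_t(s_1)\le\omega_t$ by Lemma~\ref{lem:reference}. Sum over $t$ and apply~\eqref{eq:paid} and Lemmas~\ref{lem:reference} and~\ref{lem:overfit}. The events $\mc G_t^c$ add at most $1$.
\end{proof}

\subsection{Adapting to an Unknown Amount of Change}

Given costs $c_2,\ldots,c_K\ge0$, call an interval $I$ of episodes \emph{calm} if $\sum_{k\in I,\,k>\min I}c_k\le1$. The optimal value may jump many times within a calm interval, and our base learners need not be optimistic in every episode. For these reasons the reduction of~\cite{wei} does not apply, and we prove the variant that we need.

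\begin{lemma}\textbf{(Restarts)}
\label{lem:restart}
Suppose that, for each $T\le4K$, the learner $\mathsf B(T)$ has regret at most $\sqrt{aT}$ on every fixed subsequence of at most $T$ episodes of a calm interval. Then Algorithm~\ref{alg:restart} satisfies
\[
\mc R_K=\mc O\big(\alpha\Lambda\sqrt{\Gamma K}\big),\qquad\Gamma:=1+\sum_{k=2}^K\min\{1,c_k\}.
\]
\end{lemma}
\begin{proof}
Partition the episodes greedily into maximal calm intervals. Each interval $[i,j]$ other than the last has $\sum_{k=i+1}^{j+1}\min\{1,c_k\}\ge1$, so there are at most $\Gamma$ intervals.

\emph{Coupling.} Fix an epoch and condition on the past. Draw all labels, and simulate the main copy and a probe for \emph{every} block. Each copy runs independently on the episodes carrying its label, up to the end of its range or episode $K$, and ignores all stopping rules. The real epoch can be read off from this simulation and the selection coins, which are independent of it. Let $\nu$ be the length of the real epoch.

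Let $\gamma_t^\star$ and $\gamma_t^B$ be the expected loss, in the MDP of episode $t$, of the policy that the main copy or the probe of $B$ would draw given its own past. Let $\one_t^B$ indicate that the label of episode $t$ is the scale of $B$. The score of $B$ after episode $t$, minus
\[
\sum_{i\in B,\,i\le t}\big(\gamma_i^\star-\Lambda\one_i^B\gamma_i^B\big),
\]
is a martingale with increments bounded by $2\Lambda$. Let $\mc A$ be the event that, for every block, this martingale stays in $[-\rho_B,\rho_B]$. There are at most $8K$ blocks, so Azuma's maximal inequality gives $\mathbb P(\mc A^c)\le16K(4K)^{-9/2}\le1/(32K)$.

\emph{The main copy.} Call a block \emph{bad} if it is calm and $\sum_{t\in B}\gamma_t^\star>4\rho_B$. For a calm block, condition on the labels, the coins, and all other copies. Then $G_B:=\Lambda\sum_{t\in B}\one_t^B\gamma_t^B$ has mean at most $\Lambda\sqrt{a|B|}\le\rho_B/4$, so $G_B\le\rho_B$ with probability at least $3/4$. The conditioning determines whether $B$ is bad. It also determines whether $\max B\le\nu$, since this depends only on blocks that end earlier.

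On $\mc A$, a bad block with $G_B\le\rho_B$ and $\max B\le\nu$ raises a flag if it is selected. Its coin is independent of all these conditions, and an epoch has at most $2\Lambda$ flags. Therefore
\begin{equation}
\frac34\,\E\sum_{B\text{ bad},\ \max B\le\nu}q_B\le2\Lambda+8K\,\mathbb P(\mc A^c)\le3\Lambda.
\label{eq:bad}
\end{equation}

Call the intersection $I$ of the epoch with an interval of the partition a \emph{piece}. Divide $I$ into blocks, at most two of each scale, and halve bad blocks until none remains. This terminates because a singleton is never bad. Each final block is an original block or half of a bad one, so
\[
\sum_{t\in I}\gamma_t^\star\le4\alpha\Big(7\sqrt{|I|}+\sqrt2\sum_{B\subseteq I\text{ bad}}\sqrt{|B|}\Big).
\]
Since $\sqrt{|B|}=q_B\sqrt T$, inequality~\eqref{eq:bad} yields
\begin{equation}
\E\sum_{t\le\nu}\gamma_t^\star=\mc O\Big(\alpha\,\E\sum_{\text{pieces }I}\sqrt{|I|}+\alpha\Lambda\sqrt T\Big).
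\label{eq:epoch}
\end{equation}

\emph{The probes.} When a real probe stops, its score is at least $-2\rho_B-\Lambda\ge-3\rho_B$. On $\mc A$, the sum of $\one_t^B\gamma_t^B$ over its active episodes is therefore at most $(\sum_{t\in B,\,t\le\nu}\gamma_t^\star+4\rho_B)/\Lambda$. Each episode lies in fewer than $\Lambda$ blocks, and $\sum_Bq_B\rho_B\le\alpha\Lambda\sqrt T$. So the probes add at most $\E\sum_{t\le\nu}\gamma_t^\star+4\alpha\sqrt T+1$, and the regret of the whole epoch obeys the bound~\eqref{eq:epoch}.

\emph{The number of epochs.} Let $I_0$ consist of those of the $T$ nominal episodes that lie in the partition interval where the epoch starts. The label of episode $t$ is independent of $\gamma_t^\star$, so $\E\sum_{t\in I_0}\gamma_t^\star\le\Lambda\sqrt{aT}$. On $\mc A$, a flag requires $\sum_{t\in B}\gamma_t^\star>\rho_B$. The expected number of selected blocks in $I_0$ with this property is at most
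\[
\sum_{B\subseteq I_0}\frac{q_B}{\rho_B}\,\E\sum_{t\in B}\gamma_t^\star\le\frac{\Lambda^2\sqrt{aT}}{\alpha\sqrt T}\le\frac\Lambda4.
\]
Hence flags end the epoch inside $I_0$ with probability at most $1/4+\mathbb P(\mc A^c)\le1/2$.

Let $Q\le K$ be the number of epochs. An epoch that is not ended in this way either runs for its full length or contains the last episode of a partition interval. At most $Q/4$ epochs do the former, since each of them has length at least $4K/Q$. At most $\Gamma$ do the latter. Thus $\E Q\le\E Q/2+\E Q/4+\Gamma$, that is, $\E Q\le4\Gamma$.

Finally, sum~\eqref{eq:epoch} over the epochs. There are at most $\Gamma+Q$ pieces, of total length $K$, and $\sum_{i\le Q}\sqrt{T_i}=\mc O(\sqrt{QK})$. The Cauchy--Schwarz and Jensen inequalities complete the proof.
\end{proof}

\begin{proof}[$\bullet$~\textbf{Proof of Theorems~\ref{thm:cover} and~\ref{thm:clock}}]
For $\Cover$, take $c_k=C|\mc E_k|/(Hm)$. For $\Clock$, take $c_k=d^{-1}\sum_{x\in\mc C_k}\bar\mu(x)/w(x)$. Passing to a subsequence does not increase the number of changes of any entry or row. A subsequence shorter than $T$ can be padded with copies of its last MDP, which cannot decrease the regret. Lemmas~\ref{lem:cover} and~\ref{lem:clock} therefore verify the hypothesis of Lemma~\ref{lem:restart} for the values of $a$ in Section~\ref{sec:algorithm}, and both regret bounds follow. Apart from the games treated in Lemma~\ref{lem:game}, the algorithms only compute empirical statistics and run backward inductions. This gives the running times.
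\end{proof}

\subsection{The Lower Bound}

\begin{proof}[$\bullet$~\textbf{Proof of Theorem~\ref{thm:lower}}]
Let $q:=\lfloor\kappa/(3HA)\rfloor\in[1,S/3]$ and $G:=\lfloor(S-2)/q\rfloor$. Then $G\ge S/(6q)\ge d/(2\kappa)$.

\emph{The MDP.} We use $G$ \emph{contexts} with $q$ states each, and two absorbing states called good and bad. At step $1$, every action leads to a uniformly random context. During the next $\lceil\log_2q\rceil$ steps, deterministic moves along a binary tree let the learner reach any state of that context. At each later step up to $\lfloor H/2\rfloor$, action $1$ leaves the state unchanged, except that at step $\lfloor H/2\rfloor$ it leads to the bad state. Every other row of the context at these steps is an \emph{arm}.

An arm leads to the good state with probability $1/2$ and otherwise to the bad state. The exception is one \emph{special} arm per context, for which this probability is $1/2+\delta$. The only reward is $1/H$ in the good state at each step after $\lfloor H/2\rfloor$. Missing the special arm of the realized context therefore costs at least $\delta/2$.

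By the condition on $H$, at least $H/4$ steps contain arms. Each context thus has $B\ge q(A-1)H/4\ge\max\{2,\kappa/48\}$ arms, and $BG\ge d/96$. After step $1$, any state of a context is reached with probability at most $1/G\le2\kappa/d$. The coverability is at most $HA(q+2)\le\kappa$.

\emph{The changes.} Draw the special arms independently and uniformly. Divide the contexts into $g:=\lceil G/\lfloor n/4\rfloor\rceil$ groups of size at most $\lfloor n/4\rfloor$. At each boundary, redraw the special arms of the next group in cyclic order. A redraw changes at most four entries, so the sequence lies in $\mathfrak M_{\rm occ}(\kappa,n,\tau)$. Each draw stays in force for at most $\lambda:=\min\{K,g\tau\}$ episodes. Set $\delta:=\frac18\min\{1,\sqrt{BG/\lambda}\}$.

\emph{The regret.} Fix an episode $k$ and a context, and condition on all draws except the one in force there. Let $\mathbb P_i$ be the law of the history up to the choice of $\pi_k$ when that draw is arm $i$. Let $\mathbb P_0$ be the law when the context has no special arm during the lifetime of that draw. In expectation, the context occurs at most $\lambda/G$ times in this lifetime, and $\mathrm{kl}(1/2,1/2+\delta)\le4\delta^2$. The chain rule gives $\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le4\delta^2\lambda/G$. The policy $\pi_k$ selects at most one arm in the context, so Pinsker's inequality yields
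\[
\frac1B\sum_i\mathbb P_i(\pi_k\text{ selects arm }i)\le\frac1B+\sqrt{\frac{2\delta^2\lambda}{BG}}\le\frac34.
\]
Averaged over the draws, every episode therefore has regret at least $\delta/8$. Some fixed sequence then has $\mc R_K/K\ge\delta/8$. Finally, $g\le2\max\{1,G/\lfloor n/4\rfloor\}$, so
\[
\frac{BG}\lambda\ge\max\Big\{\frac{BG}K,\ \frac{\min\{BG,\,B\lfloor n/4\rfloor\}}{2\tau}\Big\}
=\Omega\Big(\frac dK+\frac{\min\{d,\kappa n\}}\tau\Big).
\]
This proves~\eqref{eq:lower}.
\end{proof}

\section{Conclusion}
We studied online RL in an MDP whose entries change at unknown times. Up to logarithms, $N$ changed entries cost $\sqrt{CNK}$ regret, where $C$ is the coverability, and a polynomial-time learner attains this without knowing $C$ or $N$. Under a uniform occupancy bound, we also obtained the minimax rate for sparse deployments at every sample size. Our guarantees hold in expectation against an oblivious sequence, and we have not optimized the constants or logarithms. It remains open whether one learner can achieve $\Ot(\sqrt{(d+C\sum_k|\mc C_k|)K})$ for dense transition rows without information about reachability.

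\begin{thebibliography}{99}
\bibitem{maity} S.~Maity, S.~Modak, and L.~F. Toso. Adaptive memory for online reinforcement learning under sparse model changes. arXiv preprint, November 2026.
\bibitem{cheung} W.~C. Cheung, D.~Simchi-Levi, and R.~Zhu. Reinforcement learning for non-stationary Markov decision processes: The blessing of (more) optimism. In \emph{ICML}, 2020.
\bibitem{mao} W.~Mao, K.~Zhang, R.~Zhu, D.~Simchi-Levi, and T.~Ba\c{s}ar. Near-optimal model-free reinforcement learning in non-stationary episodic MDPs. In \emph{ICML}, 2021.
\bibitem{wei} C.-Y. Wei and H.~Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. In \emph{COLT}, 2021.
\bibitem{darling} A.~Gerogiannis, Y.-H. Huang, and V.~V. Veeravalli. DARLING: Detection augmented reinforcement learning with non-stationary guarantees. arXiv:2604.16684, 2026.
\bibitem{sutton} R.~S. Sutton. Integrated architectures for learning, planning, and reacting based on approximating dynamic programming. In \emph{ICML}, 1990.
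\bibitem{rahimi} A.~Rahimi-Kalahroudi et al. Replay buffer with local forgetting for adapting to local environment changes in deep model-based reinforcement learning. arXiv:2303.08690, 2023.
\bibitem{besson} L.~Besson, E.~Kaufmann, O.-A. Maillard, and J.~Seznec. Efficient change-point detection for tackling piecewise-stationary bandits. \emph{Journal of Machine Learning Research}, 23, 2022.
\bibitem{xie} T.~Xie, D.~J. Foster, Y.~Bai, N.~Jiang, and S.~M. Kakade. The role of coverage in online reinforcement learning. In \emph{ICLR}, 2023.
\bibitem{amortila} P.~Amortila, D.~J. Foster, and A.~Krishnamurthy. Scalable online exploration via coverability. In \emph{ICML}, 2024.
\bibitem{dec} D.~J. Foster, S.~M. Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem{gn} A.~Goldenshluger and A.~Nemirovski. On spatially adaptive estimation of nonparametric regression. \emph{Mathematical Methods of Statistics}, 6, 1997.
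\bibitem{auer} P.~Auer, P.~Gajane, and R.~Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. In \emph{COLT}, 2019.
\bibitem{mzhang} M.~Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.
\bibitem{mvp} Z.~Zhang, X.~Ji, and S.~S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. In \emph{COLT}, 2021.
\bibitem{azar} M.~G. Azar, I.~Osband, and R.~Munos. Minimax regret bounds for reinforcement learning. In \emph{ICML}, 2017.
\bibitem{settling} Z.~Zhang, Y.~Chen, J.~D. Lee, and S.~S. Du. Settling the sample complexity of online reinforcement learning. In \emph{COLT}, 2024.
\bibitem{domingues} O.~D. Domingues, P.~M\'enard, E.~Kaufmann, and M.~Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. In \emph{ALT}, 2021.
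\bibitem{fhqr} D.~J. Foster, Y.~Han, J.~Qian, and A.~Rakhlin. Online estimation via offline estimation: An information-theoretic framework. In \emph{NeurIPS}, 2024.
\bibitem{zinkevich} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.
\bibitem{maurer} A.~Maurer and M.~Pontil. Empirical Bernstein bounds and sample variance penalization. In \emph{COLT}, 2009.
\end{thebibliography}
\end{document}
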